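# Limits of Closed-Form Analysis of Age-of-Information with an Energy Harvesting Transmitter, Exponential Service and an Infinite Buffer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Zhou, Jiang and Niu found closed forms for three age-of-information (AoI) penalties of an energy harvesting transmitter with negligible service time. For exponential service they gave an iterative algorithm for the average peak AoI. We determine when closed forms exist in the latter model, which has Poisson status and energy arrivals, an infinite buffer and a battery of capacity $B$. A closed form may use arithmetic, radicals, exponentials, logarithms and antiderivatives, and must hold on an open set of parameters. We consider the average AoI, the exponential penalty and the threshold violation probability under first-come-first-served (FCFS) and non-preemptive last-come-first-served (LCFS) service, and the FCFS average peak AoI. Each has a closed form if and only if $B\le2$. For every $B$, we express them all through the roots of one polynomial of degree $N=\lfloor(3B+1)/2\rfloor$. For $B\ge3$, equations of lower degree do not suffice, and each quantity other than the violation probabilities is algebraic of degree exactly $\binom{N}{B+1}$.

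## I. Introduction

A sensor that lives on harvested energy can refresh a remote monitor only when it holds both a status packet and the energy to send it. The resulting staleness is measured by the *age of information* (AoI) $\Delta(t)$, the age of the newest packet that the monitor has received [1]. To choose a sampling rate or a battery size, one would like a formula for the average of $\Delta$, or of a non-linear penalty $g(\Delta)$.

Zheng, Zhou, Jiang and Niu [2] supplied such formulas for negligible service time. They cover three penalties, both FCFS and LCFS, and all buffer and battery capacities. For exponential service and an infinite buffer, [2] obtains only the FCFS average peak AoI, through a matrix computed by iteration. LCFS and finite buffers are left open in that regime.

Other closed forms with exponential service assume that the transmitter holds at most two packets. Ref. [3] derives the average AoI, and [4] its moment generating function. Ref. [5] allows an infinite buffer with a fluid energy reservoir, but relies on simulation when the reservoir is finite.

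The underlying Markov chain is a tandem queue with blocking. Such queues have long been solved through characteristic roots [6], [7] (see also [8]), and Lemma 1 below is an instance of that method. Galois theory has been used to exclude solutions by radicals in geometric optimization [9] and for recursive Markov chains [10]. We know of no such result for AoI or for this tandem queue.

We show that the iteration in [2] cannot be replaced by a closed form once $B\ge3$. With exponential service, the contributions are as follows.

1. For an infinite buffer and every $B$, we obtain the AoI distribution under FCFS and non-preemptive LCFS in terms of the roots of one polynomial of degree $N=\lfloor(3B+1)/2\rfloor$.
2. In that model, the three penalties of [2] and the FCFS average peak AoI have closed forms, in the sense of Definition 1, exactly when $B\le2$. For $B\ge3$ the degree $N$ cannot be lowered, and we find the exact algebraic degree of all these quantities except the violation probabilities.
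3. For $B\ge3$, the FCFS average peak AoI with buffer capacity $K$ has no formula, valid for all large $K$, of the kind that [2] found for the average AoI with negligible service time.

Section II gives the model. Section III solves it, and Section IV proves the lower bounds. Section V works out examples, and Section VI concludes.

## II. System Model

### A. Status Update Model

Status packets arrive at an infinite buffer as a Poisson process of rate $\lambda$. Service times are independent and exponential with rate $\mu$. Whenever the server is free and both a packet and energy are available, it takes the oldest waiting packet (FCFS) or the newest (LCFS). No packet is preempted or discarded.

### B. Energy Model

Energy packets arrive as an independent Poisson process of rate $r$, and the battery holds at most $B\ge1$ of them. Each service removes one when it ends. Let $q$ be the number of status packets present, and $d$ the number of empty battery slots. Under either discipline, $(q,d)$ moves to

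- $(q+1,d)$ at rate $\lambda$;
- $(q,d-1)$ at rate $r$, if $d>0$;
- $(q-1,d+1)$ at rate $\mu$, if $q\ge1$ and $d<B$.

This is the chain of [2, Sec. IV]. By the mean drift criterion for quasi-birth-and-death processes [11], it is positive recurrent if and only if

$$\lambda<\lambda_B:=\mu r\,\frac{\sum_{j=0}^{B-1}\mu^jr^{B-1-j}}{\sum_{j=0}^{B}\mu^jr^{B-j}}.\tag{1}$$

We call such rates *stable*, and write $p(q,d)$ for the stationary distribution.

### C. Objective Functions

Let $\Delta$ be the stationary AoI. Under FCFS, let $A$ be the peak AoI and $T$ the sojourn time. A star denotes a Laplace transform, so $\Delta^*(s)=\mathbb E[e^{-s\Delta}]$. The general formula of [12], also derived in [2, Sec. II], gives

$$\Delta^*_{\rm F}(s)=\lambda\,\frac{T^*(s)-A^*(s)}{s}\tag{2}$$

under FCFS. The three average penalties of [2] are

$$\mathbb E[\Delta],\qquad \frac{\mathbb E[e^{\alpha\Delta}]-1}{\alpha}\ \text{ (where finite)},\qquad \Pr\{\Delta>\beta\}.$$

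Taking each under both disciplines, and adding $\mathbb E[A]$ under FCFS, gives the *seven quantities* studied here.

**Definition 1.** Fix $B$. A function has a *closed form* if, on some polydisc around a point with stable rates, it lies in the last of a finite tower of fields of meromorphic functions

$$F_0=\mathbb C(\lambda,\mu,r,\alpha,\beta),\qquad F_{j+1}=F_j(t_j),$$

in which each $t_j$ is one of the following:

- a radical: $t_j^k\in F_j$ for some $k\ge1$;
- an antiderivative: all partial derivatives $\partial t_j$ lie in $F_j$;
- an exponential: all $\partial t_j/t_j$ lie in $F_j$.

It has a *closed form of order $n$* if $t_j$ may also be any root of a polynomial of degree at most $n$ over $F_j$.

This is Liouville's notion of representability by quadratures [13]. It includes all elementary functions and the error function. Each $F_j$ is closed under differentiation.

## III. Exact Penalties with Non-Negligible Service Time

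Put $\nu=\lambda+\mu+r$ and $\kappa=\lambda\mu r$. Define $h_{-1}=0$, $h_0=1$ and $h_{d+1}=(\nu-a)h_d-(\kappa/a)h_{d-1}$, so that

$$h_d(a)=\sum_{j=0}^{\lfloor d/2\rfloor}\binom{d-j}{j}(\nu-a)^{d-2j}\left(-\frac{\kappa}{a}\right)^j.\tag{3}$$

With $m=\lfloor(B-1)/2\rfloor$, let

$$\chi(a)=a\,h_B(a)-\mu r\,h_{B-1}(a),\qquad P(a)=a^m\chi(a).$$

By (3), $P$ is a polynomial of degree $N=B+1+m$ with leading coefficient $\pm1$, and $P(0)\ne0$. Finally, let $\sigma(a)=a\,h_B(a)/(a-\lambda)$.

**Lemma 1.** For stable rates, $P$ has exactly $B+1$ distinct roots $a_1,\dots,a_{B+1}$ in $(\lambda,\infty)$. The system

$$\sum_{i=1}^{B+1}c_i(a_i-\mu)h_d(a_i)=0\quad(0\le d<B),\qquad \sum_{i=1}^{B+1}c_i\sigma(a_i)=1\tag{4}$$

has a unique solution, and

$$p(q,d)=\sum_{i=1}^{B+1}c_i\left(\frac{\lambda}{a_i}\right)^qr^{B-d}\big[h_d(a_i)-rh_{d-1}(a_i)\big].$$

*Proof:* See Appendix A. ∎

Write

$$w_i=c_i\sigma(a_i),\qquad s_i=a_i-\lambda,\qquad \eta_i=\frac{(r-s_i)(\mu-a_i)}{\lambda\mu}.$$

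Sums over $i$ run from $1$ to $B+1$, and $\sum_iw_i=1$.

**Theorem 1.** Let the rates be stable. Under FCFS,

$$\Delta_{\rm F}^*(s)=\frac{\lambda}{\mu+s}\left[T^*(s)+\frac{\mu\,T_0^*(s)}{r+s}+\frac{\mu\,U^*(s+\lambda)}{\lambda+s}\right],\tag{5}$$

where

$$T^*(s)=\sum_i\frac{w_is_i}{s+s_i},\qquad T_0^*(s)=\sum_i\frac{w_i\eta_is_i}{s+s_i},\qquad U^*(s)=T^*(s)-\frac{s\,T_0^*(s)}{r+s}.$$

Under LCFS,

$$\Delta_{\rm L}^*(s)=\frac{\lambda\mu}{(\lambda+s)(\mu+s)}-\frac{\lambda s}{(\mu+s)^2(r+s)}\sum_iw_i\frac{(\mu-a_i)(\nu+s-a_i)+\lambda(r+s)}{s+a_i}.\tag{6}$$

*Proof:* See Appendix B. ∎

The exponential penalty equals $(\Delta^*(-\alpha)-1)/\alpha$, and the violation probability follows by partial fractions. Also,

$$\mathbb E[A]=\frac1\lambda+\sum_i\frac{w_i}{s_i},\tag{7}$$

$$\mathbb E[\Delta_{\rm L}]=\frac1\lambda+\frac1\mu+\frac{\lambda}{\mu^2r}\left[\sum_iw_i\left(a_i+\frac{(\mu+\lambda)(\mu+r)}{a_i}\right)-\mu-\nu\right].\tag{8}$$

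These formulas use $B+1$ roots of $P$ and omit the other $m$. The first omitted root appears at $B=3$, where $P$ is a quintic.

## IV. Limits of Closed-Form Analysis

Let $\mathbb F=\mathbb C(\lambda,\mu,r)$, and let $\mathbb L$ be the splitting field of $P$ over $\mathbb F$.

### A. Infinite Buffer

**Lemma 2.** For every $B$, the polynomial $P$ has $N$ distinct roots in $\mathbb L$, and its Galois group over $\mathbb F$ is the symmetric group $\mathrm{Sym}(N)$.

*Proof:* See Appendix C. ∎

Unsolvable roots alone do not give a lower bound, because they might cancel in an average. The next lemma rules this out, and is the main step.

**Lemma 3.** For $B\ge3$, none of $\mathbb E[A]$, $\mathbb E[\Delta_{\rm F}]$ and $\mathbb E[\Delta_{\rm L}]$ belongs to $\mathbb F$.

*Proof:* See Appendix D. ∎

The proof moves to the stability boundary. For FCFS, it shows that a rational formula would force

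$$\left(1+\frac1B\right)^B=\frac{6(2B+1+\varepsilon)}{5B+4},\qquad \varepsilon=\begin{cases}0,&B\text{ odd},\\ 2/(3B+2),&B\text{ even}.\end{cases}\tag{9}$$

This equation holds for $B=1$ and $B=2$, and for no larger $B$.

**Lemma 4.** Let $B\ge3$. An element of $\mathbb L(\alpha,\beta)$ with a closed form of order $N-1$ is fixed by the alternating group $\mathrm{Alt}(N)$.

*Proof:* This follows the classical argument (cf. [13]). See Appendix E. ∎

**Theorem 2.** In the model of Section II, each of the seven quantities has a closed form of order $N$. Moreover:

1. If $B\le2$, each has a closed form, and all but the two violation probabilities are rational functions.
2. If $B\ge3$, none has a closed form, even of order $N-1$. Each of the five quantities other than the violation probabilities is algebraic over $\mathbb C(\lambda,\mu,r,\alpha)$ of degree exactly $\binom N{B+1}$.

*Proof:* The first assertion is Theorem 1. By Cramer's rule in (4), the five quantities lie in $\mathbb L(\alpha)$ and are fixed by

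$$\Sigma=\mathrm{Sym}(B+1)\times\mathrm{Sym}(m),$$

which permutes the used and the omitted roots separately.

If $B\le2$, then $m=0$, so these quantities are rational. Since $N\le3$, the poles of (5) and (6) are expressible by radicals, which gives closed forms for the violation probabilities.

Now let $B\ge3$. Since $1\le m<N/2$, the subgroup $\Sigma$ is maximal in $\mathrm{Sym}(N)$. A quantity fixed by $\Sigma$ is therefore either rational or has stabilizer exactly $\Sigma$. In the latter case its degree is $\binom N{B+1}$, and Lemma 4 excludes a closed form of order $N-1$. Lemma 3 thus settles the three averages.

For the exponential penalties, consider the poles of $\Delta^*$. By Lemma 2, no root of $P$, and no difference of two distinct roots, lies in $\mathbb F$. Choose $i$ with $w_i\ne0$.

- The poles of (5) are among $-\lambda,-\mu,-r,-\lambda-r$ and the $-a_k$, $\lambda-a_k$ with $k\le B+1$. The residue at $\lambda-a_i$ is $w_is_i\ne0$.
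- The poles of (6) are among $-\lambda,-\mu,-r$ and the $-a_k$ with $k\le B+1$. The residue at $-a_i$ is a nonzero multiple of $(\mu-a_i)(\nu-2a_i)+\lambda(r-a_i)$. This is nonzero because $a_i$ has degree $N>2$.

In both cases, a permutation taking $a_i$ to an omitted root takes this pole to a point that is not a pole. Hence the monic reduced denominator $D(s)$ of $\Delta^*$ is not fixed by $\mathrm{Alt}(N)$. So the exponential penalties are not rational.

Finally, $V(\beta)=\Pr\{\Delta>\beta\}$ has transform $(1-\Delta^*(s))/s$, whose reduced denominator is also $D$. Thus $D(\partial_\beta)V=0$ is the constant-coefficient equation of least order for $V$. With $k=\deg D$, the Wronskian of $V,\dots,V^{(k-1)}$ is nonzero. The equations $D(\partial_\beta)V^{(j)}=0$, $0\le j<k$, then express the coefficients of $D$ rationally in the derivatives of $V$. A closed form of order $N-1$ for $V$ would give one for each coefficient, contradicting Lemma 4. ∎

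Ref. [2] expresses $\mathbb E[A]$ rationally in the rates and the entries of the matrix $\mathbf R$ computed by its Algorithm 1. So for $B\ge3$, that matrix has no closed form either.

### B. Finite Buffer

If arrivals are blocked when $K$ packets are present, the FCFS average peak AoI is rational in the rates for each fixed $K$. For negligible service time, [2, Theorem 1] gives one average-AoI formula for all $K$, built from $(\lambda/r)^K$ and $K(\lambda/r)^K$. No formula of that kind exists here.

**Corollary 1.** Let $B\ge3$. On no open set of stable rates is the FCFS average peak AoI given, for all large $K$, by a ratio of two fixed finite sums of terms $b\,K^nu^K$, where $n\ge0$ is an integer and $b,u$ are closed forms independent of $K$.

*Proof:* See Appendix F. ∎

## V. Numerical Analysis

The degree in Theorem 2 grows as $\Theta\big((27/4)^{B/2}/\sqrt B\big)$.

| $B$ | 1 | 2 | 3 | 4 | 5 | 6 | 10 | 20 |
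|---|---|---|---|---|---|---|---|---|
| $N$ | 2 | 3 | 5 | 6 | 8 | 9 | 15 | 30 |
| Degree | 1 | 1 | 5 | 6 | 28 | 36 | 1365 | 14307150 |

For $B=5$, the value plotted in [2], the average peak AoI has degree 28.

### A. Battery Capacity $B\le2$

Here $c_i(a_i-\mu)\propto1/P'(a_i)$ solves the homogeneous equations in (4). Summing (7) by residues gives

$$\mathbb E[A]=\frac1\lambda+\frac{\mu+r-\lambda}{\mu r-\lambda(\mu+r)}-\frac1r\qquad(B=1),$$

$$\mathbb E[A]=\frac1\lambda+\frac{(\mu+r)^2+\mu r-2\lambda(\mu+r)}{\mu r(\mu+r)-\lambda(\mu^2+\mu r+r^2)}-\frac{(\lambda+r)(\mu+2r)}{r^2(\lambda+\mu+r)}\qquad(B=2).$$

### B. Battery Capacity $B=3$

The obstruction is visible even at a single parameter value. For $\lambda=1$ and $\mu=r=2$,

$$-P(a)=a^5-15a^4+79a^3-173a^2+140a-16.$$

The omitted root is $\zeta\approx0.13565$. The choice $c_i(a_i-2)\propto(a_i-\zeta)(a_i-4/\zeta)/P'(a_i)$ solves the homogeneous equations in (4), and residues give

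$$\mathbb E[A]=\frac{81\zeta^2-331\zeta+324}{34\zeta^2-138\zeta+136}\approx2.380.$$

The quintic is irreducible modulo 3. Also,

$$-P(1+s)=s^5-10s^4+29s^3-16s^2-24s+16$$

has a 2-adic Newton segment of slope $-4/3$. Its Galois group over $\mathbb Q$ therefore has order divisible by 15, and contains $\mathrm{Alt}(5)$. Since $\zeta$ has degree at most two over $\mathbb Q(\mathbb E[A])$, this value of $\mathbb E[A]$ cannot be written with radicals.

## VI. Conclusions and Future Work

With exponential service and an infinite buffer, the closed-form penalties of [2] extend to battery capacities one and two and no further. For larger batteries, an equation of degree $\lfloor(3B+1)/2\rfloor$ is both necessary and sufficient.

The lower bound concerns formulas valid on an open set of parameters. It does not exclude infinite series, special functions outside Definition 1, or formulas on special families such as $\mu=r$. The corresponding threshold for Erlang service is left open.

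## Appendix A: Proof of Lemma 1

Put $k_d=h_d-rh_{d-1}$. For $a>0$, let $J(a)$ be the symmetric tridiagonal matrix indexed by $d=0,\dots,B$, with diagonal entries $\lambda-a+\mu1_{\{d<B\}}+r1_{\{d>0\}}$ and off-diagonal entries $-\sqrt{\kappa/a}$. Its proper leading minors are $k_1,\dots,k_B$, and

$$\det J(a)=k_{B+1}-\mu k_B=(\lambda-a)\chi(a)/a.$$

The matrix $J(\lambda)$ is similar to the negative of a birth-and-death generator, so it has one zero and $B$ positive eigenvalues. Since $h_d(\lambda)=\sum_{j=0}^d\mu^jr^{d-j}$, condition (1) says $\chi(\lambda)<0$. Hence $J(a)$ is positive definite for $a$ slightly above $\lambda$. Its eigenvalues are always simple, and tend to $-\infty$ as $a\to\infty$. Each crosses zero, which gives $B+1$ distinct roots in $(\lambda,\infty)$.

The balance equations are

$$\big(\lambda+\mu1_{\{q\ge1,d<B\}}+r1_{\{d>0\}}\big)p(q,d)=\lambda p(q-1,d)+\mu p(q+1,d-1)+rp(q,d+1),$$

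with $p=0$ outside the state space. For a root $a>\lambda$, put $\varphi_a(q,d)=(\lambda/a)^qr^{B-d}k_d(a)$. It satisfies these equations for $q\ge1$, by the recurrence for $k_d$ and $\det J(a)=0$. At $q=0$, the left side exceeds the right by

$$(a-\mu1_{\{d<B\}})\,\varphi_a(0,d).\tag{10}$$

So a combination of the $\varphi_a$ whose coefficients satisfy the $B$ homogeneous conditions in (4) satisfies every balance equation except possibly that at $(0,B)$. The last equation follows by summing the others.

This combination is absolutely summable, so it is a multiple of $p$. It vanishes only when all coefficients do, since the sequences $\varphi_a(\cdot,0)$ are linearly independent. The solution space is thus at most one-dimensional. Consequently there is no further root in $(\lambda,\infty)$, and a nonzero solution has nonzero mass. Telescoping gives $\sum_d\varphi_a(q,d)=(\lambda/a)^qh_B(a)$, so $\varphi_a$ has mass $\sigma(a)$. This proves the lemma.

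## Appendix B: Proof of Theorem 1

At a root, $\chi=0$ gives $k_B=(1-a/\mu)h_B$. The balance equation at $d=B$ gives $\mu\varphi_a(q+1,B-1)=(\lambda+r-a)\varphi_a(q,B)$. With $g_i(n)=w_i(s_i/a_i)(\lambda/a_i)^n$, we obtain, term by term,

$$\Pr\{q=n\}=\sum_ig_i(n),\quad p(n,B)=\sum_i\Big(1-\frac{a_i}\mu\Big)g_i(n),\quad \frac\mu\lambda\,p(n+1,B-1)=\sum_i\eta_ig_i(n).\tag{11}$$

**FCFS.** Let $Z$ indicate that a departure leaves the battery empty. A departure leaves $n$ packets with probability $\Pr\{q=n\}$. It leaves $n$ packets and has $Z=1$ with probability $(\mu/\lambda)p(n+1,B-1)$.

Given $(T,Z)$, the number left is Poisson with mean $\lambda T$, as in the distributional form of Little's law [14]. Taking generating functions in (11) yields the stated $T^*$, and shows that $T_0^*(s)=\mathbb E[Ze^{-sT}]$.

Let $X,E,S$ be independent exponentials of rates $\lambda,r,\mu$, independent of $(T,Z)$. Measured from a packet's arrival, the next packet arrives at $X$. The server and energy are both available at $U=T+ZE$, whose transform is $U^*$. Therefore

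$$A=\max(X,U)+S,\qquad A^*(s)=\frac{\mu}{\mu+s}\left[U^*(s)-\frac{s\,U^*(s+\lambda)}{\lambda+s}\right].$$

Substituting into (2) gives (5).

**LCFS.** Start in stationarity at time 0. Then $\Delta(x)>x$ exactly when no packet generated after 0 has been delivered by time $x$. So $\Delta$ is distributed as the time of the first such delivery.

Let $X$ be the first arrival time. With $S'$ a copy of $S$, the remaining time depends on the state just before $X$:

| State | Remaining time |
|---|---|
| $q=0,\ d<B$ (call this set $\mathcal I$) | $S$ |
| $d=B$ | $E+S$ |
| $q\ge1,\ d<B$ | $S'+E1_{\{d=B-1\}}+S$ |

Let $\mathcal G$ be the generator without status arrivals. The law of that state, weighted by $e^{-sX}$, is $\lambda p(\lambda+s-\mathcal G)^{-1}$. It has total mass $\lambda/(\lambda+s)$. The computation leading to (10) shows that

$$\varphi_a(\lambda+s-\mathcal G)=(a+s)\varphi_a-\mu\varphi_a1_{\mathcal I}.$$

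Since $\mathcal I$ is closed under $\mathcal G$, the weighted law equals $\sum_i\lambda c_i\varphi_{a_i}/(a_i+s)$ outside $\mathcal I$.

By (11), $c_i\varphi_{a_i}$ gives mass $w_i(1-a_i/\mu)$ to $\{d=B\}$, mass $w_i\lambda/\mu$ to $\{q\ge1,d<B\}$, and mass $w_i\eta_i\lambda/\mu$ to $\{q\ge1,d=B-1\}$. Hence

$$\Delta_{\rm L}^*=\frac{\mu}{\mu+s}\left[\frac{\lambda}{\lambda+s}-\sum_i\frac{\lambda w_is}{a_i+s}\left(\frac{1-a_i/\mu}{r+s}+\frac{\lambda/\mu}{\mu+s}+\frac{\lambda\eta_i}{(\mu+s)(r+s)}\right)\right],$$

which simplifies to (6).

## Appendix C: Proof of Lemma 2

We identify the roots with the intersections of a plane curve and a general line, and then adapt Harris's uniform position argument [15].

**Change of variable.** Let $H_0=H_1=1$ and $H_{d+1}=H_d-tH_{d-1}$. Consecutive $H_d$ have no common zero. Define

$$\psi(t)=\frac{H_B(t)}{tH_{B-1}(t)},\qquad \omega(t)=\frac1{t\psi(t)^2},\qquad x=\frac\nu\lambda,\qquad y=\frac{\mu r}{\lambda^2}.$$

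Both $\psi$ and $\omega$ are nonconstant, since they have a pole and a zero, respectively, at $t=0$.

Neither $0$ nor $\nu$ is a root of $P$. With $t=\kappa/(a(\nu-a)^2)$, we have $h_d=(\nu-a)^dH_d(t)$. So $\chi(a)=0$ is equivalent to $\nu-a=\lambda\psi(t)$. Then $a=\lambda y\omega(t)$, and

$$x=\psi(t)+y\,\omega(t).\tag{12}$$

Conversely, a solution $t$ of (12) is not a complex constant, and $a=\nu-\lambda\psi(t)$ is a root of $P$ that returns $t$. The distinct roots of $P$ and the solutions of (12) thus correspond rationally over $\mathbb F$.

**Double transitivity.** Write $\psi=W_1/W$ and $\omega=W_2/W$, with $W$ the least common denominator. The polynomial $\Phi=W_1+yW_2-xW$ is linear in $(x,y)$ with coprime coefficients. It is therefore irreducible over $\mathbb C(x,y)$.

Adjoining a root $t_1$ gives the field $\mathbb C(t_1,y)$, over which

$$\Phi=\big(W_1-\psi(t_1)W\big)+y\big(W_2-\omega(t_1)W\big).$$

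The two brackets have only the root $t_1$ in common, because $t=1/(\omega\psi^2)$. As $\Phi$ is linear in $y$, the quotient $\Phi/(t-t_1)$ is irreducible. So the Galois group over $\mathbb C(x,y)$ is doubly transitive.

**A transposition.** Consider the curve

$$y(t)=-\psi'(t)/\omega'(t),\qquad x(t)=\psi(t)+y(t)\omega(t),$$

along which $x'=\omega y'$. The function $y(t)$ is nonconstant. Otherwise $\psi^3-x\psi^2=-y/t$ with constant $x,y$, and the two sides would have different degrees.

Since $dx/dy=\omega$ is nonconstant, the curve is not a line. Its function field contains $\omega$, hence $\psi$ and $t$, so the parametrization is birational.

The curve is not the parabola $(x-1)^2=4y$ either. Differentiating that equation would give $x=1+2/\omega$ and $y=1/\omega^2$. Then $\psi=1+t\psi^2$, so $t=(\psi-1)/\psi^2$ would have even degree.

Choose a general $t_0$ and specialize $(x,y)$ to $(x(t_0),y(t_0))$. Then $t_0$ is a root of multiplicity exactly two, since $\psi''+y\omega''=-y'\omega'\ne0$ there. A drop in degree, or a root at a zero of $W$ or of $\omega'$, confines $(x,y)$ to finitely many lines, which we avoid. Any other multiple root would be a second parameter value for the same point of the curve, which birationality excludes. A small loop in $x$ therefore transposes two roots, and the group over $\mathbb C(x,y)$ is the full symmetric group.

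**Passing to $\mathbb F$.** We obtain $\mathbb F$ by adjoining $\sqrt{(x-1)^2-4y}$ and then the transcendental $\lambda$. The group over $\mathbb F$ thus has index at most two. Our loop is away from the parabola, so the transposition survives and the index is one.

It follows that $P$ is a constant times a power of an irreducible polynomial. By Lemma 1 it has at least $B+1>N/2$ distinct roots, so the exponent is one.

## Appendix D: Proof of Lemma 3

### 1) Independence at a critical point

In this part set $\mu=r=1$ and $\lambda=\lambda_B=B/(B+1)$. Then $\kappa=\lambda$ and $\nu=\lambda+2$. Put $f=h_{B-1}/h_B$, so that $\chi/h_B=a-f$.

The generating function $\sum_dh_dz^d=(1-(\nu-a)z+\lambda z^2/a)^{-1}$ gives

$$h_d(\lambda)=d+1,\qquad h_d'(\lambda)=\frac1\lambda\binom{d+1}3-\binom{d+2}3,\qquad h_d(1)=\sum_{j=0}^d\lambda^j.$$

Hence

$$f(\lambda)=\lambda,\qquad 1-f'(\lambda)=\frac{5B+4}{6(B+1)},\qquad 1-f(1)=\frac{1-\lambda}{\lambda^{-B}-\lambda}.\tag{13}$$

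So $\lambda$ is a simple root of $P$. Let $Q=P/(a-\lambda)$, and note that $a$ and $a-\lambda$ are invertible modulo $Q$. Put $\tau=2+2/\lambda$.

**Claim.** Let $B\ge3$, and let $L(a)=a$ or $L(a)=(a-\lambda)(a-\tau)$. Then $Lh_B/(a-\lambda)$ and the functions $(a-1)h_d$, $0\le d<B$, are linearly independent in $\mathbb C[a]/(Q)$.

Let $L=L_2a^2+L_1a+L_0$ be arbitrary and $Y=\sum_{d<B}y_dh_d$. Suppose that $Lh_B+(a-\lambda)(a-1)Y\equiv0$ modulo $Q$. Multiplied by $a^{m+1}$, this expression is a polynomial of degree at most $N+2$, so it is $Q$ times a polynomial of degree at most three. By partial fractions,

$$Lh_B+(a-\lambda)(a-1)Y=\left(u_1a+u_0+\frac v{a-\lambda}+\frac za\right)\chi\tag{14}$$

for some constants $u_1,u_0,v,z$. We examine (14) at four points.

*At $a=\lambda$ and $a=1$.* By (13),

$$v=\frac{6(B+1)}{5B+4}L(\lambda),\qquad L(1)(\lambda^{-B}-\lambda)=(1-\lambda)(u_1+u_0+z)+v.\tag{15}$$

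*At $a=\infty$.* Divide (14) by $h_B$ and use $h_d=(\nu-a)^d(1+O(a^{-3}))$. The coefficients of $a^2$, $a$ and $1$ give

$$u_1=L_2,\qquad y_{B-1}=L_1-u_0,\qquad y_{B-2}=y_{B-1}+v+z+L_2-L_0.\tag{16}$$

*At $a=0$.* Put $n=m+1$ and $\gamma=nν$. A bar denotes division by $(-\lambda/a)^m$. The expansions below come from (3).

For odd $B$, we have $\bar h_B\to\gamma$, $\bar h_{B-1}\to1$ and $\bar\chi\to-1$, while the lower $\bar h_d$ tend to $0$. Thus $z=0$ and $\gamma L_0+\lambda y_{B-1}=v/\lambda-u_0$. With (16),

$$(1-\lambda)u_0=v/\lambda-\lambda L_1-\gamma L_0.$$

For even $B$, put $b_1=\binom{n+1}2\nu^2$ and $b_2=n+\binom{n+1}3\nu^3/\lambda$. Then

$$\bar h_B=-\lambda/a+b_1+O(a),\qquad \bar h_{B-1}=\gamma-b_2a+O(a^2),$$

$$\bar h_{B-2}=1+O(a),\qquad \bar\chi=-(\lambda+\gamma)+(b_1+b_2)a+O(a^2),$$

and the lower $\bar h_d$ are $O(a)$. The coefficient of $1/a$ in (14) gives $z=\lambda L_0/(\lambda+\gamma)$. The constant term gives

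$$-\lambda L_1+b_1L_0+\lambda(\gamma y_{B-1}+y_{B-2})=z(b_1+b_2)-(u_0-v/\lambda)(\lambda+\gamma).$$

With (16), this becomes

$$\gamma(1-\lambda)u_0=v(1-\lambda+\gamma/\lambda)-\lambda\gamma L_1-(b_1-\lambda)L_0-\lambda L_2+z(b_1+b_2-\lambda).$$

For either parity, $L=0$ forces $u_1=u_0=v=z=0$, and hence $Y=0$. So the functions $(a-1)h_d$ are independent.

For general $L$, substitute $u_0$ and $z$ into (15), and add $\lambda L(1)$ to both sides. With $\varepsilon$ as in (9), which equals $\lambda/\gamma$ for even $B$, the result is

$$L(1)\left(1+\frac1B\right)^B=\frac{L(\lambda)}{\lambda}\cdot\frac{6(2B+1+\varepsilon)}{5B+4}+(1-\varepsilon)L_2-(\Gamma-\lambda)L_0.\tag{17}$$

Here $\Gamma=\gamma$ for odd $B$, and for even $B$

$$\Gamma=\frac{(n+1)(2n+1)\nu^2/6-\lambda(2-\lambda)-\lambda/\nu}{\lambda+n\nu}.$$

We have $\Gamma>2$ for all $B\ge3$. This is clear for odd $B$. For even $B\ge4$, we have $n\ge2$ and $\nu\ge2.8$, so the numerator exceeds $(n+\frac12)\nu^2-\frac43>2(n\nu+\lambda)$.

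If $L=a$, then (17) is (9). For $B=3$ its two sides are $64/27$ and $42/19$. For $B\ge4$ the left side is at least $625/256>12/5$, and the right side is below $12/5$.

If $L=(a-\lambda)(a-\tau)$, then (17) reads

$$(\Gamma-\lambda)(2+2\lambda)=1-\varepsilon+\left(\frac1{B+1}+\frac2B\right)\left(1+\frac1B\right)^B.$$

For $B\ge3$ the left side exceeds $7/2$, and the right side is below $1+\frac{11}{12}e<7/2$. Both cases are impossible, which proves the claim.

### 2) Deduction of the lemma

The rates are again variables. By (5), (7) and (8), it suffices to treat three sums $M=\sum_iw_i\ell(a_i)$, namely $\mathbb E[T]$, $\mathbb E[\Delta_{\rm F}]$ and the sum in (8). In each, $\ell$ is rational, and its denominator is a product of factors from $a,\ a-\lambda,\ \lambda,\ \mu,\ r,\ \lambda+r$.

Suppose $M\in\mathbb F$. Since $\sum_ic_i\sigma(a_i)(\ell(a_i)-M)=0$, the $B+1$ functions

$$(a-\mu)h_0,\ \dots,\ (a-\mu)h_{B-1},\ \ \sigma\cdot(\ell-M)\tag{18}$$

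have zero determinant on $a_1,\dots,a_{B+1}$. By Lemma 2, they have zero determinant on every set of $B+1$ roots. These identities hold at all rates outside an algebraic hypersurface, which we take to contain the discriminant locus. At stable rates outside it, they also show that the rational function $M$ equals the actual sum.

Choose such rates converging to the critical point of part 1. Exactly one root of $P$ tends to $B/(B+1)$. Remove its linear factor and call the quotient $Q_j$, so that $Q_j\to Q$. Since $Q_j$ has $N-1\ge B+1$ distinct roots, the functions (18) are linearly dependent in $\mathbb C[a]/(Q_j)$. Dependence is a closed condition on coordinates in the basis $1,a,\dots,a^{N-2}$, so it passes to limits.

Along this sequence $p(q,d)\to0$ for every state. Otherwise a pointwise subsequential limit would be a nonzero summable solution of the balance equations at $\lambda=\lambda_B$, contrary to (1).

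*FCFS.* We get $\mathbb E[T]=\mathbb E[q]/\lambda\to\infty$. Since $A\ge T+S$, (2) also gives

$$\mathbb E[\Delta_{\rm F}]=\frac\lambda2\,\mathbb E[A^2-T^2]\ge\frac\lambda\mu\,\mathbb E[T]\to\infty.$$

Divide the last function in (18) by $-M$. It converges to $\sigma=ah_B/(a-\lambda)$, which contradicts the claim for $L=a$.

*LCFS.* Here $\ell(a)=a+(\mu+\lambda)(\mu+r)/a$, and

$$M-\ell(\lambda)=\sum_iw_is_i-\frac{(\mu+\lambda)(\mu+r)}{\lambda}\sum_i\frac{w_is_i}{a_i}.$$

By (11), the two sums equal $\mu\Pr\{q=0,d<B\}$ and $\Pr\{q=0\}$, so both tend to zero. Thus $M\to\lambda+\tau$, and the last function in (18) converges to $(a-\tau)h_B$. This contradicts the claim for $L=(a-\lambda)(a-\tau)$.

## Appendix E: Proof of Lemma 4

Shrink the polydisc so that all roots of $P$ are holomorphic, and let $G_j=\mathrm{Gal}(F_j\mathbb L/F_j)$. By Lemma 2, $G_0=\mathrm{Sym}(N)$, with $N\ge5$. We show by induction that $G_j\supseteq\mathrm{Alt}(N)$. The group $G_{j+1}$ is the subgroup of $G_j$ fixing $F_j\mathbb L\cap F_{j+1}$.

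- If $t_j$ is transcendental over $F_j$, this intersection is $F_j$, so $G_{j+1}=G_j$.
- If $t_j$ has degree below $N$, then $[G_j:G_{j+1}]<N$. The group $\mathrm{Alt}(N)$ has no proper subgroup of index below $N$.
- If $t_j$ is a radical, then $F_{j+1}/F_j$ is cyclic. So $G_{j+1}$ contains the commutator subgroup of $G_j$, which contains $\mathrm{Alt}(N)$.

It remains to treat an antiderivative or exponential that is algebraic over $F_j$. Differentiate its minimal polynomial $t^k+e_1t^{k-1}+\dots+e_k$. For an antiderivative, $kt_j+e_1$ is constant, so $t_j\in F_j$. For an exponential, $t_j^k/e_k$ is constant, so $t_j$ is a radical.

Thus the last group of the tower contains $\mathrm{Alt}(N)$, and it fixes the given element.

## Appendix F: Proof of Corollary 1

Take $a>\lambda$ with $J(a)$ positive definite, as in Appendix A. Its least eigenvalue $\delta>0$ has a positive eigenvector. After a diagonal similarity, this gives $v(d)>0$ such that $\mathcal V(q,d)=(a/\lambda)^qv(d)$ has drift $-\delta\mathcal V$ for $q\ge1$. Blocking arrivals at level $K$ only lowers the drift.

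The stationary means of $\mathcal V$ are therefore bounded in $K$, so the stationary laws converge to $p$, together with their moments. By Little's law, the average peak AoI is

$$\frac{1+\mathbb E[q]}{\lambda\Pr\{q<K\}},$$

which tends to $\mathbb E[A]$.

Suppose it equals $\mathcal N(K)/\mathcal D(K)$, with both sums of the stated kind. Shrink the open set so that any two bases $u$ are identical or nowhere equal, and merge like terms. At a given point, let $b'K^nu^K$ be a nonzero term of $\mathcal D$ of largest order of growth. Then

$$\mathcal N(K)-\mathbb E[A]\,\mathcal D(K)=o(K^n|u|^K).$$

Nonzero terms of equal growth with distinct bases cannot cancel asymptotically, as averaging over $K$ shows. So the coefficient of $K^nu^K$ on the left vanishes. This gives $\mathbb E[A]=b/b'$, where $b$ is the corresponding coefficient of $\mathcal N$.

There are finitely many such ratios. One of them equals $\mathbb E[A]$ on a set of positive measure, and hence identically. This contradicts Theorem 2.
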